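# Optimal Estimation of the Dependence Kernel without Orthogonality for High-Dimensional Genomic Data

Claude

*Autonomous unpublished manuscript*

**Summary.** Latent factors such as batch are often correlated with the variable being tested. Leek (2011, *Biometrics* **67**, 344–352) showed that they can be recovered from a fixed number $n$ of samples as the number $m$ of features grows, provided they are orthogonal to the design. We remove orthogonality and find the minimax error for the factor space when at most $k=\varepsilon m$ unknown features have effects of arbitrary size and there are no negative controls. The errors are independent, with feature-specific variances and bounded fourth moments. The design and factors are bounded and well conditioned. The loadings are bounded, and every factor direction affects more than $2k$ features, by a margin proportional to $m$. For $n$ above a constant, the minimax error has exact order
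$$\frac1{\sqrt m}+\frac{\varepsilon}{\sqrt{n\log(e+k^2/m)}}+\frac{\varepsilon}{n}.$$
Hence uniformly consistent estimation at a fixed sample size is possible if and only if $\varepsilon\to0$. For normal errors with unknown variances the last term disappears, and one residual degree of freedom is enough for consistency. If $n\to\infty$, $m/n\to\infty$ and the variances are bounded below, the adjusted $P$-values agree asymptotically with those based on the true factors, even when a constant fraction of the features is non-null.

**Key words:** Confounding; False discovery rate; Genomics; Minimax rate; Singular value decomposition; Surrogate variables.

## 1. Introduction

A differential expression study measures $m$ features on $n$ samples and asks which features are associated with a few design variables. Unrecorded technical and biological factors act on many features at once. The standard model is
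$$\boldsymbol X=\boldsymbol{BS}+\boldsymbol{\Gamma G}+\boldsymbol U. \tag{1}$$
Here $\boldsymbol S$ is a known $d\times n$ design, $\boldsymbol G$ is an unknown $r\times n$ matrix of factors, $\boldsymbol B$ and $\boldsymbol\Gamma$ are nonrandom coefficients, and $\boldsymbol U$ has independent entries. Leek and Storey (2008) call $\boldsymbol G$ a dependence kernel, because adjusting for it makes the tests independent. Surrogate variable analysis (Leek and Storey, 2007) seeks to estimate its row space.

Leek (2011) proved that the singular vectors of the least squares residuals estimate this space consistently for fixed $n$ and $m\to\infty$, if $\boldsymbol G$ is orthogonal to $\boldsymbol S$. He noted that this assumption is strong. It excludes exactly the factors that bias the estimated effects. Chen and Storey (2015) extended the fixed-$n$ theory to exponential families, but did not separate factors from effects.

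The residuals say nothing about the part of $\boldsymbol G$ that lies along $\boldsymbol S$. That part can be learned from negative controls (Gagnon-Bartsch and Speed, 2012) or from sparsity of $\boldsymbol B$ (Sun, Zhang, and Owen, 2012). Existing theory for the second route lets $n\to\infty$ and requires the effects to be negligible on average, through conditions such as $\sqrt n\sum_i|b_i|/m\to0$ (Wang et al., 2017; see also McKennan and Nicolae, 2019). Such conditions fail if 10% of the genes have detectable effects.

There is an evident obstacle. An effect of order $n^{-1/2}$ cannot be told apart from zero, so a method that selects apparently null features can be misled by about $\varepsilon/\sqrt n$. For constant $\varepsilon$, this is as large as the standard error of an estimated effect.

In this article we determine how well the kernel can be estimated, jointly in $n$, $m$ and $k$. The apparent limit $\varepsilon/\sqrt n$ can be passed without a parametric model for the errors. The true limit as $m\to\infty$ is $\varepsilon/n$, and under normality it is zero. Our estimator maximizes an estimate of the *number* of null features, which can be obtained at a finer resolution than any single effect.

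The closest earlier result concerns a scalar. Kotekal and Gao (2024), following Cai and Jin (2010), found the minimax rate for the common mean of $m$ normal observations with equal variance, $k$ of which are shifted. The factor $\log(e+k^2/m)$ appears there, and the middle term of our lower bound is a version of theirs. The resolution $\max\{n^{-1},(n\log m)^{-1/2}\}$ is known for estimating a population of binomial probabilities (Tian, Kong, and Valiant, 2017; Vinayak et al., 2019). We also use polynomial approximation and moment matching (Lepski, Nemirovski, and Spokoiny, 1999; Cai and Low, 2011) and the complex-variable correction of Stefanski (1989). To our knowledge, the rate for model (1), with unknown loadings and feature-specific error distributions, is new.

## 2. Minimax Estimation of the Dependence Kernel

### 2.1 *Assumptions*

Write row $i$ of (1) as the vector $x_i=\boldsymbol S^Tb_i+\boldsymbol G^T\gamma_i+u_i$. Fix $r$, $d$ and a constant $R\ge2$. Put $p=r+d$ and suppose $n>p$. We make the following assumptions.

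1. The $u_{ij}$ are independent, with mean zero, $\mathrm{var}(u_{ij})=\sigma_i^2$ and $\mathrm E(u_{ij}^4)\le R^4$.
2. The $p\times n$ matrix obtained by stacking $\boldsymbol S$ and $\boldsymbol G$ has columns of norm at most $R$ and smallest singular value at least $\sqrt n/R$.
3. $|\gamma_i|\le R$ for all $i$, and at most $k$ of the $b_i$ are nonzero.
4. For every unit vector $v$, at least $2k+m/R$ features satisfy $|v^T\gamma_i|\ge1/R$.

Assumption 1 is the error condition of Leek (2011), except that errors within a feature need not be identically distributed. Assumption 2 permits confounding but excludes collinearity and samples of very high leverage. The sizes and signs of the effects are unrestricted, and they may be related in any way to the loadings and variances.

Assumption 4 cannot be weakened except in its margins. Suppose that only $2k$ features have $v^T\gamma_i\ne0$, and let $s^T$ be the first row of $\boldsymbol S$. Give half of these features the effect $b_{i1}=v^T\gamma_i$. The kernel $\boldsymbol G+vs^T$, with effects on the other half, then gives the same mean matrix. For large $R$, the assumption allows any non-null fraction below $1/2$.

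Let $\mathcal P$ be the set of distributions satisfying assumptions 1–4 for given $\boldsymbol S,m,k$. Let $\mathcal P_N$ be the subset with normal errors. For the lower bounds we suppose that the class has some room: there is a pair $(\boldsymbol G_0,\boldsymbol\Gamma)$ satisfying the assumptions, with $R/2$ in place of $R$ in assumption 2.

### 2.2 *The Minimax Rate*

Let $P_{\boldsymbol G}$ denote the orthogonal projection onto the row space of $\boldsymbol G$. Define
$$\ell(\widehat{\boldsymbol G},\boldsymbol G)=\|P_{\widehat{\boldsymbol G}}-P_{\boldsymbol G}\|_F,\qquad 
\mathcal R(\mathcal P)=\inf_{\widehat{\boldsymbol G}}\sup_{\mathcal P}\{\mathrm E\,\ell(\widehat{\boldsymbol G},\boldsymbol G)^2\}^{1/2},$$
and put
$$\varepsilon=k/m,\qquad L=\log(e+k^2/m).$$
All constants, including those implied by $\asymp$, depend only on $(r,d,R)$.

**THEOREM 1:** *Under the assumptions of Section 2.1 there is a constant $n_0$ such that, for all $n\ge n_0$ and all $m$ and $k$,*
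$$\mathcal R(\mathcal P)\asymp\frac1{\sqrt m}+\frac{\varepsilon}{\sqrt{nL}}+\frac\varepsilon n .$$
*The lower bound holds for every $n>p$. It holds even if $\boldsymbol\Gamma$ is known and all errors are drawn from one suitably chosen known density.*

**THEOREM 2:** *Under the assumptions of Section 2.1, for all $n>p$ and all $m$ and $k$,*
$$\mathcal R(\mathcal P_N)\asymp\frac1{\sqrt m}+\frac{\varepsilon}{\sqrt{nL}} .$$

Proofs are in the Appendix. The first term is the cost of estimating the factors when there are no effects. The second is the cost of not knowing which features are null. The third is the cost of allowing non-normal errors, and it matters only when $n$ is of smaller order than $L$. A sample size of order $\log m$ therefore makes normality irrelevant to the rate.

Equality of the variances within a feature plays a small role. If $\mathrm{var}(u_{ij})$ varies freely with $j$, as it does for binary or count data, the upper bound of Theorem 1 holds with an additional term $C/n$. This leaves the rate unchanged when $\varepsilon$ is bounded away from zero.

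### 2.3 *Consistency for a Fixed Sample Size*

The theorems show exactly how far the fixed-$n$ result of Leek (2011) extends.

**COROLLARY 1:** *Fix $n$ and let $m\to\infty$ under the assumptions of Section 2.1.*

*(a) If $n\ge n_0$, an estimator that is uniformly consistent over $\mathcal P$ exists if and only if $k/m\to0$. If $k/m\to\varepsilon_0>0$, the minimax error is eventually of exact order $\varepsilon_0/n$.*

*(b) If $n>p$, an estimator that is uniformly consistent over $\mathcal P_N$ always exists. If $k/m\to\varepsilon_0>0$, the minimax error is eventually of exact order $\varepsilon_0(n\log m)^{-1/2}$.*

*In both cases, the rate $m^{-1/2}$ is attainable if and only if $k=O(\sqrt m)$.*

## 3. Construction of the Estimator

The tuning constants $C_V,c_q,T,C_0,c_D$ and the cube $\mathcal A\subset\mathbb R^r$, centered at zero, depend only on $(r,d,R)$. They are chosen in the Appendix.

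**Step 1: Residual singular vectors.** Assign each feature independently, with equal probabilities, to a set $I_1$ or $I_2$. Regress the features in $I_1$ on $\boldsymbol S$. Let the rows of $\boldsymbol V$ be the first $r$ right singular vectors of the residuals, taken orthogonal to $\boldsymbol S$ and scaled to length $\sqrt n$. This is the estimator of Leek (2011). We correct it to
$$\widehat{\boldsymbol G}=\boldsymbol V+\widehat{\boldsymbol A}\boldsymbol S .$$
The $d$ columns of $\widehat{\boldsymbol A}$ are computed separately, and we describe the first.

Let $\boldsymbol H$ be the matrix obtained by stacking $\boldsymbol S$ and $\boldsymbol V$. For a candidate column $a\in\mathbb R^r$, put $\lambda(a)=(1,0,\ldots,0,-a^T)^T\in\mathbb R^p$. If a feature has mean $\boldsymbol H^T\eta$, then $\lambda(a)^T\eta$ is its first effect after adjustment for the candidate kernel. We look for the $a$ that makes most of these effects zero.

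**Step 2: Independent estimates of each effect.** Among the columns of $\boldsymbol H$ with norm at most $C_V$, choose $2q$ disjoint blocks of $p$ columns, where $q=\lfloor c_qn\rfloor$. Choose greedily, so that each column is at distance at least $1/(2R)$ from the span of the earlier columns in its block. If this fails, return $\boldsymbol V$. Let $\boldsymbol H_l$ and $x_{il}$ denote restrictions to block $l$. For $i\in I_2$, put
$$t_{il}(a)=\lambda(a)^T\boldsymbol H_l^{-T}x_{il}.$$
The last $q$ blocks screen out very large effects. Set $W_i=1$ if more than half of them have $|t_{il}(0)|\le T/4$, and $W_i=0$ otherwise.

**Step 3: Counting null features.** For $D=4,8,16,\ldots$, define the Fejér polynomial
$$K_D(t)=\left[\frac{\sin\{(D/2+1)\phi\}}{(D/2+1)\sin\phi}\right]^2=\sum_{h=0}^D\kappa_ht^h,\qquad \sin\phi=\frac t{2T}.$$
It has a peak of height one at zero, with width of order $1/D$. Let $U_h(t_1,\ldots,t_q)$ be the average of all products of $h$ distinct arguments, and put
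$$\Psi_{iD}(a)=W_i\sum_{h=0}^D\kappa_hU_h\{t_{i1}(a),\ldots,t_{iq}(a)\}. \tag{2}$$
If the $t_{il}$ have a common mean $\mu$, the sum in (2) has expectation exactly $K_D(\mu)$, whatever the error distribution. Noise therefore does not widen the peak.

**Step 4: Maximization.** Start from $\hat a_2=0$. For $D=4,8,\ldots,D_*$, let $\hat a_D$ maximize
$$\widehat F_D(a)=|I_2|^{-1}\sum_{i\in I_2}\Psi_{iD}(a)$$
over $\{a\in\mathcal A:|a-\hat a_{D/2}|\le2C_0/D\}$. Return $\hat a_{D_*}$. Here $D_*$ is the largest power of two not exceeding $\max\{4,c_D\sqrt{n\min(n,L)}\}$.

**Normal errors.** In this case Step 2 is omitted and $W_i=1$. Choose a unit vector $w$ with $\boldsymbol Hw=0$, and put $\xi(a)=\boldsymbol H^T(\boldsymbol{HH}^T)^{-1}\lambda(a)$. Use
$$K_D(t)=\left\{\frac{\sin(Dt/2)}{Dt/2}\right\}^2,\qquad 
\Psi_{iD}(a)=\mathrm{Re}\,K_D\{\xi(a)^Tx_i+\mathrm i\,|\xi(a)|\,w^Tx_i\}, \tag{3}$$
and replace $\min(n,L)$ by $L$ in $D_*$. The noise in the imaginary part cancels the bias caused by the noise in the real part, whatever the value of $\sigma_i$.

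The estimators use $k$ only through $L$. Replacing $L$ by $\log(e+m)$ removes the need to know $k$ and adds at most $Cn^{-1/2}m^{-1/4}$ to the error bounds.

## 4. Application to Multiple Testing

Let $\hat P_i$ be the two-sided Wald $P$-value, with normal reference distribution, for the hypothesis $b_{i1}=0$ in the regression of $x_i$ on $\boldsymbol S$ and $\widehat{\boldsymbol G}$. Let $P_i$ be the corresponding value based on the true $\boldsymbol G$. A kernel error of $o(n^{-1/2})$ makes the two agree, and Theorem 1 provides this without requiring $\varepsilon\to0$.

**COROLLARY 2:** *Suppose that assumptions 1–4 hold, $\sigma_i\ge1/R$ for all $i$, $n\to\infty$ and $m/n\to\infty$. For the estimator based on (2), with or without knowledge of $k$,*
$$\max_i\mathrm E|\hat P_i-P_i|\to0 .$$
*The empirical distribution function of the null $\hat P_i$ converges uniformly, in probability, to the uniform distribution function. If the procedure of Benjamini and Hochberg (1995) at level $\alpha$ rejects at least a fixed positive fraction of the features with probability tending to one, its false discovery proportion is at most $\alpha+o_P(1)$.*

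The sample size may grow arbitrarily slowly. The effects may be of order $n^{-1/2}$ and aligned with the loadings, which is the case in which they most resemble confounding.

## 5. Discussion

Once the factors are confounded with the design, additional features are only a partial substitute for additional samples. With a constant non-null fraction they reduce the error logarithmically, until it reaches $\varepsilon/n$. Further progress requires more information, such as normality of the errors. This floor is nevertheless a factor $\sqrt n$ below the standard error of an effect, which is why the adjusted tests remain asymptotically valid.

The results treat a known, fixed number of pervasive factors with bounded loadings. The tuning constants depend on $R$ and were chosen for the proofs, and we have not studied numerical performance. Data-driven tuning and factors that affect a vanishing fraction of the features are not addressed here.

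## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. We use two classical inequalities for a polynomial $f$ of degree $h$ with $|f|\le1$ on $[-\tau,\tau]$. Markov's inequality is $|f'|\le h^2/\tau$, and Bernstein's is $|f'(t)|\le h(\tau^2-t^2)^{-1/2}$. By duality, they also hold for polynomials with values in $L^2$.

### A.1 *Steps 1 and 2*

**The split.** Take a $1/(2R^2)$-net of the unit sphere of $\mathbb R^r$. For each net point, consider the set of features in assumption 4, and consider also the set of non-null features. By Chebyshev's inequality, with probability at least $1-C/m$, each of these sets has half of its members in $I_1$, up to an error of $m/(12R)$.

On this event, for $e=1,2$ and every unit $v$,
$$\#\{i\in I_e:|v^T\gamma_i|\ge1/(2R)\}\ge2k_e+m/(4R), \tag{A.1}$$
where $k_e$ is the number of non-null features in $I_e$. The loss is bounded, so we may condition on such a split.

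**The singular vectors.** Put $P=I-P_{\boldsymbol S}$ and $\boldsymbol G_\perp=\boldsymbol GP$. Then $\boldsymbol G=\boldsymbol A_0\boldsymbol S+\boldsymbol G_\perp$ with $\|\boldsymbol A_0\|\le C$. The singular values of $\boldsymbol G_\perp$ lie in $[\sqrt n/R,R\sqrt n]$.

The matrix $\boldsymbol Z=\sum_{I_1}Px_ix_i^TP$ satisfies
$$\mathrm E\boldsymbol Z=\boldsymbol G_\perp^T\Big(\sum_{I_1}\gamma_i\gamma_i^T\Big)\boldsymbol G_\perp+\Big(\sum_{I_1}\sigma_i^2\Big)P,\qquad
\mathrm E\|\boldsymbol Z-\mathrm E\boldsymbol Z\|_F^2\le\sum_{I_1}\mathrm E|Px_i|^4\le Cmn^2 .$$
By (A.1), the gap after the $r$th eigenvalue of $\mathrm E\boldsymbol Z$ is at least $cmn$. A symmetric perturbation $\boldsymbol E$ changes the projection onto the first $r$ eigenvectors by at most $2^{3/2}\sqrt r\,\|\boldsymbol E\|_{op}/\text{gap}$ in Frobenius norm (Yu, Wang, and Samworth, 2015, Theorem 2). Hence $\rho=\|P_{\boldsymbol V}-P_{\boldsymbol G_\perp}\|_F$ satisfies
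$$\mathrm E\rho^2\le C/m. \tag{A.2}$$

If the variances vary with $j$, the second term of $\mathrm E\boldsymbol Z$ becomes a matrix of operator norm at most $R^2m$. Treating it as part of the perturbation gives $\mathrm E\rho^2\le C(m^{-1}+n^{-2})$. The rest of the analysis of (2) does not use equal variances, so this will prove the extension stated in Section 2.2.

For a small constant $\rho_0$, the event $\rho>\rho_0$ contributes at most $C\,\mathrm E\rho^2$ to the squared risk. From now on we condition also on the data in $I_1$ and assume $\rho\le\rho_0$.

Put $\boldsymbol M=\boldsymbol G_\perp\boldsymbol V^T/n$ and $\boldsymbol N=\boldsymbol G_\perp-\boldsymbol{MV}$. Then
$$\|\boldsymbol N\|_F\le R\sqrt n\rho,\qquad \boldsymbol{NH}^T=0,\qquad n\boldsymbol{MM}^T=\boldsymbol G_\perp\boldsymbol G_\perp^T-\boldsymbol{NN}^T.$$
For small $\rho_0$, the singular values of $\boldsymbol M$ therefore lie in $[1/(2R),R]$. With $\boldsymbol A=\boldsymbol M^{-1}\boldsymbol A_0$ we have $\boldsymbol G=\boldsymbol M(\boldsymbol V+\boldsymbol{AS})+\boldsymbol N$, so
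$$\ell(\widehat{\boldsymbol G},\boldsymbol G)\le Cn^{-1/2}\|\boldsymbol G-\boldsymbol M\widehat{\boldsymbol G}\|_F\le C(\rho+\|\widehat{\boldsymbol A}-\boldsymbol A\|_F). \tag{A.3}$$

Let $a_0$ be the first column of $\boldsymbol A$. It is bounded, and we choose $\mathcal A$ large enough to contain it. Put $\tilde\gamma_i=\boldsymbol M^T\gamma_i$, and let $\eta_i$ stack $b_i+\boldsymbol A^T\tilde\gamma_i$ and $\tilde\gamma_i$. Then
$$x_i=\boldsymbol H^T\eta_i+\boldsymbol N^T\gamma_i+u_i,\qquad 
\mu_i(a):=\lambda(a)^T\eta_i=b_{i1}+(a_0-a)^T\tilde\gamma_i. \tag{A.4}$$
Write $m_2=|I_2|\ge m/(4R)$ and $\varepsilon_2=k_2/m_2\le4R\varepsilon$. With $c_1=1/(4R^2)$, (A.1) gives, for every unit $v$,
$$\#\{i\in I_2:b_i=0,\ |v^T\tilde\gamma_i|\ge c_1\}\ge(\varepsilon_2+c_1)m_2. \tag{A.5}$$

**The blocks.** Since $\boldsymbol V=\boldsymbol M^{-1}(\boldsymbol G-\boldsymbol A_0\boldsymbol S-\boldsymbol N)$, column $j$ of $\boldsymbol H$ has norm at most $C(1+|N_j|)$, where $N_j$ is column $j$ of $\boldsymbol N$. Take $C_V$ to be twice this constant. The columns with norm above $C_V$ then have total squared norm at most $Cn\rho^2$.

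Also $\boldsymbol{HH}^T\succeq nR^{-2}I$. For small $\rho_0$ and $c_q$, the admissible columns therefore have Gram matrix at least $nI/(2R^2)$, even after any $2pq$ of them are removed. Given a proper subspace, some remaining column is then at distance at least $1/(2R)$ from it. Thus Step 2 succeeds, $|\det\boldsymbol H_l|\ge(2R)^{-p}$, and $\|\boldsymbol H_l^{-1}\|\le C$. For $n\ge n_0$ we have $q\asymp n$.

By (A.4), the variables
$$z_{il}(a)=t_{il}(a)-\mu_i(a)=\lambda(a)^T\boldsymbol H_l^{-T}(\boldsymbol N_l^T\gamma_i+u_{il})$$
are affine in $a$ and independent over $l$. The columns of $\boldsymbol N=\boldsymbol G_\perp-\boldsymbol{MV}$ that lie in the blocks are bounded. Hence, for $a\in\mathcal A$ and some constant $C_2\geq1$,
$$\mathrm{var}\,z_{il}(a)\le C,\qquad \sum_{l\le q}|\mathrm Ez_{il}(a)|\le Cq\rho,\qquad \mathrm E\{t_{il}(0)-b_{i1}\}^2\le C_2^2. \tag{A.6}$$

### A.2 *The Kernels*

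Let $\pi_i=\mathrm EW_i$. Choose $T\ge24C_2$ so large that $32C_2^2/T^2\le c_1/4$ and $|(a_0-a)^T\tilde\gamma_i|\le T/2$ on $\mathcal A$. For (2), we take $c_D$ small and $n_0$ large enough that $D_*\le q/2$.

**LEMMA 1:** *For both (2) and (3), the following hold for $D\le D_*$ and $a\in\mathcal A$.*

*(a) $K_D(0)=1$, and $0\le K_D(t)\le(1+cD^2t^2)^{-1}$ for $|t|\le T$.*

*(b) $\pi_i\ge1-c_1/4$ if $b_i=0$.*

*(c) For every $i$ and $h\geq0$, we have $0\le\pi_iK_D\{\mu_i(a)\}\le1$ and $\sqrt{\pi_i}\,|K_D^{(h)}\{\mu_i(a)\}|\le(CD)^h$.*

*Proof.* In (3), $K_D$ is the characteristic function of the triangular density on $[-D,D]$. Thus $|K_D^{(h)}|\le D^h$ on the real line, and the other claims are elementary.

For (2), put $\nu=D/2+1$ and $y=t/(2T)=\sin\phi$. The ratio $\sin(\nu\phi)/(\nu\sin\phi)$ is the average of $e^{\mathrm ig\phi}$ over $g=-D/2,-D/2+2,\ldots,D/2$.

Let $|y|\le1/2$. If $\nu|y|\ge2$, use $K_D\le(\nu y)^{-2}$. Otherwise $\nu|\phi|<\pi$, and the ratio lies between $0$ and $1-c\nu^2\phi^2$. This proves (a).

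The same representation gives, for complex $t$,
$$|K_D(t)|\le e^{D|\mathrm{Im}\,\phi|}\le(1+|t|/T)^D. \tag{A.7}$$
For real $|t|\le T$ and $1\le h\le D$, apply Cauchy's estimate on the circle of radius $hT/(2D)$ about $t$. On this circle $|y|\le3/4$, so $|\mathrm{Im}\,\phi|\le Ch/D$. Hence $|K_D^{(h)}(t)|\le(CD)^h$. Derivatives of order above $D$ vanish. This proves (c) when $|b_{i1}|<T/2$.

Now let $\beta=|b_{i1}|\ge T/2$. By (A.6), each screening block has $|t_{il}(0)|\le T/4$ with probability at most $4C_2^2/\beta^2$. Therefore
$$\pi_i\le2^q(4C_2^2/\beta^2)^{q/2},\qquad \sqrt{\pi_i}\le(4C_2/\beta)^D .$$
Since $|\mu_i(a)|\le2\beta$, (A.7) and Cauchy's estimate with radius $T$ give $|K_D^{(h)}\{\mu_i(a)\}|\le D^h(6\beta/T)^D$. The product of these two bounds is at most $D^h$, which completes (c).

Finally, if $b_i=0$, the expected fraction of screening blocks with $|t_{il}(0)|>T/4$ is at most $16C_2^2/T^2$. This gives (b). ∎

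### A.3 *Accuracy of the Criterion*

Define
$$F_D(a)=m_2^{-1}\sum_{i\in I_2}\pi_iK_D\{\mu_i(a)\},\qquad \mathcal A_D=\mathcal A\cap(a_0+[-4C_0/D,4C_0/D]^r).$$
Write $\|f\|_D=\sup_{\mathcal A_D}(|f|+|\nabla f|/D)$ and $Z_D=\|\widehat F_D-F_D\|_D$.

**LEMMA 2:** *If $D\le D_*$ and $D\rho\le1$, then $Z_D\le CD\rho+Y_D$, where $(\mathrm EY_D^2)^{1/2}\le Cm^{-1/2}\exp(CD^2/n)$.*

*Proof.* Both estimators have the expansion
$$\Psi_{iD}(a)=W_i\sum_{h\ge0}K_D^{(h)}\{\mu_i(a)\}\,Q_{ih}(a)/h!, \tag{A.8}$$
where $Q_{i0}=1$ and $Q_{ih}$ is a polynomial in $a$ of degree at most $h$, independent of $W_i$.

For (2), take $Q_{ih}=U_h(z_{i1},\ldots,z_{iq})$ for $h\le D$, and use the identity $U_h(\mu+z)=\sum_g\binom hg\mu^{h-g}U_g(z)$.

For (3), use Taylor's series with $Q_{ih}=\mathrm{Re}\,(\xi^Tu_i+\mathrm i|\xi|w^Tx_i)^h$. This is a polynomial in $a$ because only even powers of $|\xi|$ occur.

We claim that, on $\mathcal A$,
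$$|\mathrm EQ_{ih}|\le(C\rho)^h,\qquad \mathrm EQ_{ih}^2\le C^h(\rho^2+h/n)^h. \tag{A.9}$$

For (3), the variable $\xi^Tu_i+\mathrm i|\xi|w^Tu_i$ is circularly symmetric complex normal with variance at most $C/n$. Its positive powers have mean zero, and its absolute moment of order $2h$ is at most $h!(C/n)^h$. The remaining term $|\xi|w^T\boldsymbol N^T\gamma_i$ is at most $C\rho$ in absolute value. This proves (A.9).

For (2), expand $\binom qhU_h$ in the orthogonal products $\prod_{l\in J}(z_{il}-\mathrm Ez_{il})$. By (A.6), the coefficient of a product with $|J|=g$ is at most $(Cq\rho)^{h-g}/(h-g)!$ in absolute value. Since $\binom qh\ge(q/h)^h$, the term $g=0$ gives the first bound. For the second,
$$\mathrm EQ_{ih}^2\le\Big(\frac hq\Big)^{2h}\sum_{g=0}^h\frac{(Cq)^g}{g!}\,\frac{(Cq\rho)^{2(h-g)}}{\{(h-g)!\}^2}
\le C^h\sum_{g=0}^h\frac{g!}{q^g}\rho^{2(h-g)},$$
where we used $h^h\le(2e)^hg!(h-g)!$. As $g!\le h^g$, (A.9) follows.

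By Markov's polynomial inequality, (A.9) also holds, with a larger $C$, for the partial derivatives of $Q_{ih}$ of order at most $r+1$. Now use (A.8) and Lemma 1(c). The terms with $h\ge1$ give
$$\|\mathrm E\widehat F_D-F_D\|_D\le C\sum_{h\ge1}(CD\rho)^h/h!\le CD\rho .$$
For a partial derivative $\partial$ of order $g\le r+1$, Leibniz's rule gives
$$\{\mathrm E(\partial\Psi_{iD})^2\}^{1/2}\le CD^g\sum_{h\ge0}\left\{\frac{(CD\rho)^h}{h!}+\frac{(CD/\sqrt n)^h}{\sqrt{h!}}\right\}\le CD^g e^{CD^2/n}.$$

Put $f=\widehat F_D-\mathrm E\widehat F_D$ and $Y_D=\|f\|_D$. The box $\mathcal A_D$ has sides of order $1/D$. Rescale it to the unit cube and apply the Sobolev embedding $H^{r+1}\subset C^1$. This bounds $Y_D^2$ by $C$ times the sum, over these derivatives, of the average of $D^{-2g}(\partial f)^2$ on $\mathcal A_D$. By independence across features, each such term has expectation at most $Ce^{CD^2/n}/m_2$. ∎

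### A.4 *Upper Bounds in Theorems 1 and 2*

Suppose that $|\hat a_{D/2}-a_0|\le2C_0/D$ and $Z_D\le c_1/8$. The search region at stage $D$ then contains $a_0$ and lies in $\mathcal A_D$. Put $y=D|\hat a_D-a_0|$. Since $\hat a_D$ maximizes $\widehat F_D$,
$$F_D(a_0)-F_D(\hat a_D)\le Z_D\min(2,y).$$
Every null feature contributes a nonnegative amount to the left side. By (A.5) and Lemma 1, it follows that
$$\Big(\varepsilon_2+\frac{3c_1}4\Big)\frac{cy^2}{1+cy^2}\le\varepsilon_2\min(1,Cy)+Z_D\min(2,y). \tag{A.10}$$
The right side is at most $\varepsilon_2+c_1/4$. Hence $y$ is bounded by a constant that does not depend on $C_0$. Choose $C_0$ to exceed both this constant and the diameter of $\mathcal A$. Then $y\le C_0$, and a second use of (A.10) gives
$$y\le C(\varepsilon+Z_D). \tag{A.11}$$

Call stage $D$ good if $D\rho\le1$ and $Z_D\le c_1/8$. We have $|\hat a_2-a_0|\le C_0/2$. By induction, $|\hat a_D-a_0|\le C_0/D$ as long as all stages so far are good. If every stage is good, (A.11) applies at $D_*$.

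Otherwise, let $D$ be the first bad stage. The moves from that stage on have total length at most $4C_0/D$, so the final error is at most $6C_0/D$. Either $1/D<\rho$, or $D\rho\le1$ and Lemma 2 gives $1/D\le C(\rho+Y_D/D)$. In all cases,
$$|\hat a_{D_*}-a_0|\le C\Big(\frac\varepsilon{D_*}+\rho+\sum_{D\le D_*,\ D\rho\le1}\frac{Y_D}D\Big). \tag{A.12}$$

By Lemma 2, the terms with $D\le\max(4,\sqrt n)$ have total $L^2$ norm at most $C/\sqrt m$. For small $c_D$, the other terms have total $L^2$ norm at most
$$\frac{Ce^{L/4}}{\sqrt{nm}}\le\frac{Ce^{L/2}}{\sqrt{nmL}}\le\frac C{\sqrt m}+\frac{C\varepsilon}{\sqrt{nL}}. \tag{A.13}$$
Combining (A.2), (A.3), (A.12) and the definition of $D_*$ proves both upper bounds.

If $\log(e+m)$ is used in place of $L$, then $D_*$ does not decrease, and the left side of (A.13) is at most $Cn^{-1/2}m^{-1/4}$. This proves the last claim of Section 3. ∎

### A.5 *Lower Bounds in Theorems 1 and 2*

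It suffices to obtain each term separately. Fix $(\boldsymbol G_0,\boldsymbol\Gamma)$ as in Section 2.1, and let $e_1$ be the first coordinate vector of $\mathbb R^r$.

**The term $m^{-1/2}$.** Take $\boldsymbol B=0$ and standard normal errors. There is a nonempty set $J$ of at least $cn$ columns whose removal leaves $\boldsymbol G_0$ with smallest singular value at least $c\sqrt n$. If $n\ge R^4$, any $\lfloor n/R^4\rfloor$ columns will do. Otherwise, retain $r$ greedily chosen columns as in Section A.1, and let $J$ consist of one other column.

For sign vectors $\omega$ supported on $J$, let $\boldsymbol G_\omega=\boldsymbol G_0+\delta e_1\omega^T$ with $\delta=c/\sqrt m$. These matrices satisfy assumption 2. A vector $f$ supported on $J$ is at distance at least $c|f|$ from the row space of $\boldsymbol G_\omega$. Indeed, $|f-\boldsymbol G_\omega^Tv|$ is at least both $c\sqrt n|v|$ and $|f|-R\sqrt n|v|$. Hence
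$$\ell(\boldsymbol G_\omega,\boldsymbol G_{\omega'})^2\ge c\delta^2|\omega-\omega'|^2/n .$$
Changing one sign gives Kullback–Leibler divergence at most $2mR^2\delta^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator of $\omega$ has worst-case expected Hamming error at least $c|J|$. The squared risk is therefore at least $c/m$.

**A reduction for the other two terms.** We may assume $k\ge1$. For small $\delta$, the kernels $\boldsymbol G_\pm=\boldsymbol G_0\pm\delta e_1s^T$ satisfy assumption 2, and $\ell(\boldsymbol G_+,\boldsymbol G_-)\ge c\delta$.

Write $[y]$ for the unit mass at $y$. Let $\zeta=\zeta^+-\zeta^-$ be a signed measure with total mass zero and total variation $2\theta\le\varepsilon/2$. Define the probability measures
$$\Lambda_+=\frac{[\delta]+\zeta^-}{1+\theta},\qquad \Lambda_-=\frac{[-\delta]+\zeta^+}{1+\theta}.$$
Their difference is $([\delta]-[-\delta]-\zeta)/(1+\theta)$.

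Under hypothesis $\pm$, draw $y_i$ independently from $\Lambda_\pm$. Use the kernel $\boldsymbol G_\pm$ and the effects $b_{i1}=\gamma_{i1}(y_i\mp\delta)$, with all other effects zero. Under either hypothesis,
$$x_i=\boldsymbol G_0^T\gamma_i+\gamma_{i1}y_is+u_i. \tag{A.14}$$
The expected number of non-null features is at most $k/4$, so the number exceeds $k$ with probability at most $1/4$.

Suppose the two laws of $\boldsymbol X$ are within $1/4$ in total variation. The two error probabilities of any test then sum to at least $3/4$. Effect matrices violating assumption 3 account for at most $1/2$ of this sum. So the test errs with probability at least $1/8$ at some fixed admissible parameter, and the minimax risk is at least $c\delta$.

**The term $\varepsilon/n$.** Give the errors the density proportional to $(\sin u/u)^6$, rescaled to have fourth moment one. Its characteristic function vanishes outside a bounded interval. By (A.14), the characteristic function of $x_i$ therefore depends on that of $y_i$ only through an interval $[-\Omega,\Omega]$, with $\Omega=Cn$.

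Let $\chi$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Let $\zeta$ have density
$$\Omega\chi\{\Omega(y-\delta)\}-\Omega\chi\{\Omega(y+\delta)\}.$$
Its total variation is at most $2\delta\Omega\|\chi'\|_1$, which is at most $\varepsilon/2$ for $\delta=c\varepsilon/n$. The characteristic functions of $\Lambda_+$ and $\Lambda_-$ agree on $[-\Omega,\Omega]$. The two laws of $\boldsymbol X$ are thus identical, for every $m$.

**The term $\varepsilon/\sqrt{nL}$.** Take standard normal errors, and put
$$h_0=\lceil8L\rceil,\qquad \tau=\frac{\sqrt{L/n}}{2R^2},\qquad \delta=\frac{\varepsilon\tau}{8h_0}\asymp\frac{\varepsilon}{\sqrt{nL}} .$$
Consider the functional $f\mapsto f(\delta)-f(-\delta)$ on polynomials of degree at most $h_0$, with the supremum norm on $[-\tau,\tau]$. By Bernstein's inequality, its norm is at most $4h_0\delta/\tau=\varepsilon/2$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\zeta$ on $[-\tau,\tau]$, with mass zero and total variation at most $\varepsilon/2$. The first $h_0$ moments of $\Lambda_+$ and $\Lambda_-$ then agree.

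By (A.14), a sufficient statistic for feature $i$ is normal with variance one and mean $\gamma_{i1}|s|(y_i+\delta)$. This mean is at most $\sqrt L$ in absolute value. Let $\Delta_h$ be the difference between its $h$th moments under the two hypotheses. Then $\Delta_h=0$ for $h\le h_0$, and in general
$$|\Delta_h|\le(\delta/\tau+\varepsilon/2)L^{h/2}\le\varepsilon L^{h/2}.$$
Let $f_\pm$ be the marginal densities of the statistic and $\varphi$ the standard normal density. Since $f_-\ge\varphi/2$, expansion in Hermite polynomials gives
$$\chi^2(f_+,f_-)\le2\sum_{h>h_0}\frac{\Delta_h^2}{h!}\le2\varepsilon^2\sum_{h>h_0}\Big(\frac{eL}h\Big)^h\le2\varepsilon^2e^{-8L}.$$
As $m\varepsilon^2\le e^L$, the sum over features is at most $2e^{-7}$. Pinsker's inequality shows that the total variation is below $1/4$. This proves both theorems, and Corollary 1 follows directly. ∎

*Remark.* The floor $\varepsilon/n$ also arises with bounded effects and three-valued errors. In the last construction, take $h_0=2n$, $\tau=1/(2R^2)$ and $\delta=\varepsilon\tau/(8h_0)$. With $v=\gamma_{i1}y_is_j$, let $x_{ij}-(\boldsymbol G_0^T\gamma_i)_j$ equal $\pm2$ with probabilities $(1\pm v)^2/8$, and zero otherwise. This variable has mean $v$ and variance one. The law of $x_i$ is a polynomial of degree at most $2n$ in $y_i$, so the two laws of $\boldsymbol X$ again coincide.

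### A.6 *Proof of Corollary 2*

Write $\ell=\ell(\widehat{\boldsymbol G},\boldsymbol G)$. Either $\varepsilon\le m^{-1/4}$ or $L\ge(\log m)/2$, so $\varepsilon/\sqrt L\to0$. The upper bounds therefore give $\sqrt n\,\ell\to0$ in probability. All orders below are uniform in $i$.

Project $s$ off the rows of $\boldsymbol G$ and the other rows of $\boldsymbol S$, and normalize the result to a unit vector $v$. Define $\hat v$ in the same way from $\widehat{\boldsymbol G}$. For small $\ell$, the matrix $\boldsymbol GP_{\widehat{\boldsymbol G}}$ has the same row space as $\widehat{\boldsymbol G}$ and is within $R\sqrt n\,\ell$ of $\boldsymbol G$. Assumption 2 then gives $|\hat v-v|\le C\ell$, and the two residual projections also differ by at most $C\ell$.

Put $x_i^\circ=\boldsymbol G^T\gamma_i+u_i$. Then $|x_i^\circ|=O_P(\sqrt n)$, $v^Tx_i^\circ=O_P(1)$ and $v^Ts\ge\sqrt n/R$. It follows that
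$$\hat v^Tx_i=b_{i1}\hat v^Ts+\hat v^Tx_i^\circ=\{1+o_P(1)\}\,v^Tx_i+o_P(1).$$
Both residual projections annihilate $\boldsymbol S^Tb_i$, so the two residual standard deviations differ by $o_P(1)$. The one based on $\boldsymbol G$ equals $\sigma_i+o_P(1)$, by assumption 1. Hence the Wald statistics satisfy $\hat t_i=\{1+o_P(1)\}t_i+o_P(1)$, which gives $\max_i\mathrm E|\hat P_i-P_i|\to0$.

There are at least $m/2$ null features, and their $P_i$ are independent. Since $\max_j|v_j|\le C/\sqrt n$, Lyapunov's theorem shows that these $P_i$ are asymptotically uniform. This proves the claim about the empirical distribution.

If the Benjamini–Hochberg procedure makes $Q$ rejections, its threshold is $\alpha Q/m$. The number of false rejections is then at most $\alpha Q+o_P(m)$, and division by $Q$ finishes the proof. ∎
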